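\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,fullpage}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\prox{\mathsf{prox}}
\def\Tsf{\mathsf{T}}
\def\Scal{\mathcal{S}}
\def\Fcal{\mathcal{F}}
\def\Mcal{\mathcal{M}}
\def\Pcal{\mathcal{P}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\cbm{{\bm{c}}}
\def\ebm{{\bm{e}}}
\def\gbm{{\bm{g}}}
\def\pbm{{\bm{p}}}
\def\qbm{{\bm{q}}}
\def\sbm{{\bm{s}}}
\def\ubm{{\bm{u}}}
\def\vbm{{\bm{v}}}
\def\wbm{{\bm{w}}}
\def\xbm{{\bm{x}}}
\def\ybm{{\bm{y}}}
\def\zbm{{\bm{z}}}
\def\Abm{{\bm{A}}}
\def\Bbm{{\bm{B}}}
\def\Cbm{{\bm{C}}}
\def\Dbm{{\bm{D}}}
\def\Ebm{{\bm{E}}}
\def\Hbm{{\bm{H}}}
\def\Ibm{{\bm{I}}}
\def\Jbm{{\bm{J}}}
\def\Lbm{{\bm{L}}}
\def\Qbm{{\bm{Q}}}
\def\Ubm{{\bm{U}}}
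\def\Xbm{{\bm{X}}}
\def\Ybm{{\bm{Y}}}

\title{Which Approximations of the Total Variation\\ Proximal Operator Can Be Accelerated?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal operator of total variation (TV) is usually replaced by a few sub-iterations or by a closed-form approximation before it is used in the accelerated proximal gradient method (APGM).
The closed-form approximation is known to be a gradient step on a smooth convex function.
We show that this structure is necessary.
Consider any Lipschitz, translation-invariant denoiser that has a finite window and preserves constant images.
We prove that APGM converges to an initialization-independent limit on all strongly convex least-squares problems, on all periodic grids and with all step-sizes up to $1/L$, if and only if the denoiser is a gradient step on a convex function with a $4/3$-Lipschitz gradient.
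If the denoiser is not a gradient field, then no fixed momentum rule with the $O(1/k^2)$ rate is uniformly stable with it.
For TV in two or more dimensions, one cold-started sub-iteration of the fast gradient projection algorithm passes this test, whereas every larger fixed number of sub-iterations makes APGM fail to converge on some problem.
We also prove an accuracy barrier: a finite splitting scheme that remains a gradient field for all smooth convex penalties near TV cannot improve the worst-case order of the error of the closed-form operator, whatever its depth or its linear maps.
\end{abstract}

\section{Introduction}

Many imaging problems ask for a signal $\xbm\in\R^n$ given noisy linear measurements $\ybm=\Abm\xbm+\ebm$.
A standard estimate is a minimizer of
\begin{equation}\label{eq:problem}
g(\xbm)+\lambda h(\xbm),\qquad g(\xbm)=\tfrac12\|\Abm\xbm-\ybm\|_2^2,\qquad h(\xbm)=\sum_{i=1}^n\big\|[\Dbm\xbm]_i\big\|_p .
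\end{equation}
Here $[\Dbm\xbm]_i\in\R^d$ is the vector of forward differences at pixel $i$, and $h$ is the anisotropic ($p=1$) or isotropic ($p=2$) total variation (TV)~\cite{ROF}.
The accelerated proximal gradient method (APGM, also called FISTA)~\cite{BT1} solves this problem by repeatedly evaluating
\[
\prox_{\tau h}(\zbm)=\mathop{\mathsf{arg\,min}}_{\xbm}\big\{\tfrac12\|\xbm-\zbm\|_2^2+\tau h(\xbm)\big\}.
\]
For images, implementations replace this map by an approximation.
A common choice is a fixed number of sub-iterations of the fast gradient projection (FGP) algorithm~\cite{BT2}.
Plug-and-play methods go further and substitute an arbitrary denoiser~\cite{VBW,KMW}.

Chandler, Shoushtari, Wohlberg, and Kamilov~\cite{CSWK} analyzed a closed-form substitute $\Scal_\tau$, obtained by shrinking undecimated Haar coefficients~\cite{Kam}.
They proved that $\Scal_\tau$ is the proximal operator of a convex function, that it is a gradient step on a Huber smoothing of TV, and that its error is $O(\tau\sqrt n)$.
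The structural results guarantee convergence, but the error bound is weaker than that of FGP with many sub-iterations.
This raises two questions.
Is the structure needed for convergence, or only for its proof?
Can sub-iterations improve the accuracy while keeping the structure?

We answer these questions with three contributions.
\begin{enumerate}[label=(\arabic*)]
\item We characterize the local, Lipschitz, constant-preserving denoisers with which APGM converges to a single limit on every strongly convex least-squares problem.
They are exactly the maps $\Ibm-\nabla\Phi$ with $\Phi$ convex and $\nabla\Phi$ $4/3$-Lipschitz.
An asymmetry of the Jacobian, however small, produces a problem on which the iterates fail to converge from an open set of initializations.
Other fixed momentum rules with the accelerated rate also lose uniform stability.
\item We apply this result to anisotropic and isotropic TV with $d\ge2$.
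APGM with $m$ cold-started FGP sub-iterations has the convergence guarantee if and only if $m=1$, and this case is the closed-form operator.
\item We prove that a finite splitting scheme that is a gradient field for all smooth convex penalties near TV has worst-case error at least $\tau\sqrt{n/8}$, on grids whose side is divisible by four.
Thus $\Scal_\tau$ is optimal among these schemes up to a factor that depends only on $d$.
\end{enumerate}
The counterexamples in (1) and (2) use the standard step-size $1/L$ and a forward operator built for the given denoiser, on a grid that may be large.

\section{Related Work}

Inexact versions of APGM converge when the errors decay quickly enough~\cite{SLB,VSBV,AD}, and errors chosen by an adversary accumulate in any fast first-order method~\cite{DGN}.
These results do not decide what happens when one fixed approximate operator is used at every step.
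The operator $\Scal_\tau$, which is closely related to the proximal average~\cite{Yu}, has a persistent error and yet gives a convergent algorithm.
Beck and Teboulle~\cite{BT2} observed numerically that APGM can diverge with few FGP sub-iterations, and they introduced a monotone variant in response.
Kowalski et al.~\cite{KMMR} showed that one warm-started dual step suffices when there is no momentum.

The plug-and-play literature provides many sufficient conditions for convergence.
The denoiser may be a proximal operator~\cite{Sree}, a gradient step~\cite{HLP}, or, for methods without momentum, a firmly nonexpansive map~\cite{PRTW}.
Reehorst and Schniter~\cite{RS} showed that a symmetric Jacobian is needed for regularization by denoising to have an explicit objective.
That statement concerns the interpretation of the limit rather than its existence.
For linear denoisers, APGM is known to converge under symmetry and spectral conditions, and nonsymmetric kernel denoisers are handled by changing the inner product~\cite{GAC,SC}.

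The closest precursor of Proposition~\ref{prop:main} is the work of Ochoa, Abdelgalil, and Poveda~\cite{OAP}.
They proved that Nesterov's differential equation is unstable for a class of linear vector fields with an arbitrarily small skew part, and they left the nonlinear case open.
The underlying mechanism, that momentum amplifies rotation, is also ours.
We treat the discrete algorithm and every nonlinear denoiser in our class, and we prove non-convergence, which does not follow from local instability.
The constant $4/3$ is the familiar stability limit of Nesterov's recursion on quadratics, and we do not claim it as new.
Proposition~\ref{prop:rules} uses the polynomial view of acceleration on complex spectra, as in~\cite{Az}.

Saremi~\cite{Sar} compared paths through a layered network with scalar activations to argue that a deep network with a symmetric Jacobian can represent only one feature.
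The second step in the proof of Proposition~\ref{prop:barrier} builds on that idea.
Our setting also has skip connections, vector shrinkage, and repeated evaluations, and our conclusion is a quantitative error bound.

\section{Accelerating Approximations of Total Variation}

\subsection{Method}

Images are defined on periodic grids $(\mathbb Z/N\mathbb Z)^d$ with $n=N^d$ pixels.
The dimension $d$ is fixed and $N$ is arbitrary.
Unmarked norms are Euclidean.

\begin{definition}\label{def:local}
A \emph{local denoiser} is an operator given on every grid by
\[
[\Scal(\zbm)]_i=F\big((z_{i+j})_{j\in\{-r,\dots,r\}^d}\big),
\]
where $r$ and the Lipschitz function $F$ do not depend on the grid, and $F(c,\dots,c)=c$ for all $c\in\R$.
An operator on $\R^n$ is \emph{conservative} if it is the gradient of a function on $\R^n$.
\end{definition}

The definition covers the TV approximations below.
It also covers stride-one convolutional networks with Lipschitz activations that preserve constant images.

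We call $(\Abm,\ybm,\gamma)$ an \emph{admissible problem} if $\Abm$ is injective and $0<\gamma\le1/L$, where $L=\|\Abm\|^2$.
Starting from $\sbm^0=\xbm^0$, APGM with the denoiser $\Scal$ computes
\begin{equation}\label{eq:apgm}
\xbm^k=\Scal\big(\sbm^{k-1}-\gamma\nabla g(\sbm^{k-1})\big),\qquad
\sbm^k=\xbm^k+\beta_k(\xbm^k-\xbm^{k-1}).
\end{equation}
We fix any sequence $\beta_k\in[0,1]$ with $\beta_k\to1$, such as the one in~\cite{BT1}.
A \emph{fixed point} is a solution of $\bar\xbm=\Scal(\bar\xbm-\gamma\nabla g(\bar\xbm))$.

Let $\Pi$ project each $d$-vector of a field onto the ball of radius $\tau$ in the norm dual to $\|\cdot\|_p$.
Cold-started FGP sets $\pbm_0=\qbm_1=\bm0$ and computes
\begin{equation}\label{eq:fgp}
\pbm_j=\Pi\big(\qbm_j+\sigma\Dbm(\zbm-\Dbm^\Tsf\qbm_j)\big),\qquad
\qbm_{j+1}=\pbm_j+\theta_j(\pbm_j-\pbm_{j-1}).
\end{equation}
After $m$ sub-iterations it returns $\Fcal_m(\zbm)=\zbm-\Dbm^\Tsf\pbm_m$.
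We allow any $\theta_j\in[0,1)$, so the unaccelerated dual method is included.
The standard dual step is $\sigma=1/(4d)$.
With this step, Proposition~2 of~\cite{CSWK} says that
\[
\Scal_\tau(\zbm)=\zbm-\Dbm^\Tsf\Pi\big(\Dbm\zbm/(4d)\big)=\Fcal_1(\zbm).
\]
For problem~\eqref{eq:problem} one takes $\tau=\gamma\lambda$.

\subsection{Theoretical Analysis}

Our main result is the following characterization.
All proofs are in the Appendix.

\begin{proposition}\label{prop:main}
For a local denoiser $\Scal$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For every grid and every admissible problem, the iterates~\eqref{eq:apgm} converge to a limit that does not depend on $\xbm^0$.
\item On every grid, $\Scal=\Ibm-\nabla\Phi$ for a convex function $\Phi$ whose gradient is $4/3$-Lipschitz.
\end{enumerate}
Moreover, if $\Scal$ is not conservative on some grid, then there is an admissible problem with $\gamma=1/L$, possibly on a larger grid, for which the iterates do not converge for any $\xbm^0$ in a nonempty open set.
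\end{proposition}

Proposition~\ref{prop:main} is a converse to the structural results of~\cite{CSWK}.
Being a gradient step on a convex function is exactly the kind of property that APGM requires.
A denoiser that is very close to $\prox_{\tau h}$ can lose the guarantee, while a crude one can keep it.

One might hope to repair the algorithm with a different momentum rule.
Consider replacing the second equation in~\eqref{eq:apgm} by
\begin{equation}\label{eq:rule}
\sbm^k=\sum_{j=0}^kc_{kj}\xbm^j,\qquad \sum_{j=0}^kc_{kj}=1,
\end{equation}
with real coefficients that do not depend on the problem.
We call the rule \emph{accelerated} if there is a constant $C$ such that, for $\Scal=\Ibm$ and every admissible problem with minimizer $\xbm^*$, we have $g(\xbm^k)-g(\xbm^*)\le C\|\xbm^0-\xbm^*\|^2/(\gamma k^2)$.

\begin{proposition}\label{prop:rules}
Let $\Scal$ be a local denoiser that is not conservative on some grid, and use any accelerated rule~\eqref{eq:rule}.
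For every $K>0$ there are an admissible problem, a fixed point $\bar\xbm$, an initialization $\xbm^0$, and an index $k$ such that $\|\xbm^k-\bar\xbm\|>K\|\xbm^0-\bar\xbm\|$.
\end{proposition}

By comparison, FISTA with an exact proximal operator never increases the distance to a fixed point beyond its initial value.
We now turn to TV.

\begin{proposition}\label{prop:fgp}
Let $\tau>0$ and $p\in\{1,2\}$.
\begin{enumerate}[label=(\alph*)]
\item For $\sigma>0$, the operator $\Fcal_1$ has the convergence property in Proposition~\ref{prop:main}(a) if and only if $\sigma\le1/(3d)$.
\item Let $d\ge2$, $0<\sigma\le1/(4d)$, and $m\ge2$.
Then $\Fcal_m$ is not conservative on the grid of side $6m$.
Consequently, there is an admissible problem on which APGM with $\Fcal_m$ fails to converge from a nonempty open set of initializations.
\end{enumerate}
\end{proposition}

Part (b) applies to $m=50$, the number of sub-iterations used for the reference reconstructions in~\cite{CSWK}.
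Part (a) shows that the closed-form operator has some room to spare.
Since $\Fcal_1$ is a gradient step of size $\tau$ on Huber TV with parameter $\tau/\sigma$, this parameter can be reduced from $4d\tau$ to $3d\tau$, and no further.

The last result shows that the conflict between accuracy and structure is not specific to FGP.
Standard solvers apply to every regularizer $\sum_i\phi([\Dbm\xbm]_i)$, and they access the penalty $\phi$ only through proximal steps.

\begin{definition}\label{def:scheme}
A \emph{splitting scheme} on a fixed grid consists of finitely many matrices $\Lbm_a\in\R^{d\times n}$, $\Cbm_{ab}\in\R^{d\times d}$, $\Bbm_a\in\R^{n\times d}$, $\Qbm\in\R^{n\times n}$, and numbers $\sigma_a>0$.
Given a convex function $\phi:\R^d\to\R$ with conjugate $\phi^*$, it computes
\[
\vbm_a=\Lbm_a\zbm+\sum_{b<a}\Cbm_{ab}\pbm_b,\qquad
\pbm_a=\prox_{\sigma_a\phi^*}(\vbm_a),\qquad
\Scal^\phi(\zbm)=\Qbm\zbm+\sum_a\Bbm_a\pbm_a .
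\]
\end{definition}

TV corresponds to $\phi_0=\tau\|\cdot\|_p$, for which $\prox_{\sigma_a\phi_0^*}=\Pi$.
By Moreau's identity, shrinkage steps are also allowed.
The matrices are arbitrary and need not be local.
The definition therefore includes a fixed number of cold-started sub-iterations of FGP, of the primal-dual hybrid gradient method (PDHG), or of ADMM with exact linear solves.
It also includes unrolled versions of these methods with learned matrices.

Let $\Pcal_\epsilon$ be the set of $C^\infty$ functions $\phi$ with everywhere positive definite Hessian and $\sup|\phi-\phi_0|<\epsilon$.
It is nonempty, since it contains the usual square-root smoothings of $\phi_0$.

\begin{proposition}\label{prop:barrier}
Let $N$ be divisible by $4$.
Suppose that, for some $\epsilon>0$, a splitting scheme is conservative for every $\phi\in\Pcal_\epsilon$.
Then
\begin{equation}\label{eq:barrier}
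\sup_{\zbm\in\R^n}\big\|\Scal^{\phi_0}(\zbm)-\prox_{\tau h}(\zbm)\big\|\ \ge\ \tau\sqrt{n/8}.
\end{equation}
\end{proposition}

The scheme behind $\Scal_\tau$ is conservative for every $\phi$, and its error is at most $4d\tau\sqrt n$ by Proposition~3(a) of~\cite{CSWK}.
It is therefore optimal in this class up to a factor depending only on $d$.
Standard FGP has error $O(d\tau\sqrt n/m)$ by its dual convergence rate~\cite{BT2}, so it is the requirement of being conservative that creates the barrier.

Propositions~\ref{prop:main} and~\ref{prop:barrier} can be combined.
Consider a splitting solver that defines a local denoiser for every $\phi$, as FGP and PDHG do.
If its worst-case TV error is below $\tau\sqrt{n/8}$ on one grid with $4\mid N$, then there are smooth convex penalties arbitrarily close to TV for which APGM fails to converge on some admissible problem.

\section{Illustration and Scope}

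\subsection{A Firmly Nonexpansive Filter}

Let $\Scal$ average each pixel with its right neighbor.
Then $2\Scal-\Ibm$ is a shift, so $\Scal$ is firmly nonexpansive.
Without momentum, the iteration is a contraction on every admissible problem.
However, $\Scal$ is not symmetric for $N\ge3$, so Proposition~\ref{prop:main} gives a problem on which APGM does not converge.
The mechanism can be seen directly for $N=4$.
There $\Scal$ has the eigenvalue $\mu=(1+\mathrm i)/2$, and the recursion $\xi_{k+1}=\mu(2\xi_k-\xi_{k-1})$ has a characteristic root of modulus $(2-\sqrt2)^{-1/2}\approx1.31$.

\subsection{Discussion}

The results concern worst-case guarantees, and we report no experiments.
The counterexamples have $\gamma\Abm^\Tsf\Abm$ equal to the identity minus a matrix of rank two.
We do not claim failure for a particular tomography operator or for step-sizes well below $1/L$, and we do not quantify the size of the oscillations.
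Warm starts, restarts, and monotone variants of APGM are different algorithms and are not covered.

Some assumption such as the preservation of constants is needed in Proposition~\ref{prop:main}, since APGM converges with every sufficiently strong contraction.
Proposition~\ref{prop:barrier} needs the scheme to remain conservative under small changes of the penalty.
It does not cover constructions that are conservative only for $\phi_0$, or operators obtained by differentiating a deep energy function.
Proposition~\ref{prop:fgp} involves no change of the penalty.

\section{Conclusion}

For local denoisers, the universal convergence of APGM is equivalent to being a gradient step on a convex function with a $4/3$-Lipschitz gradient.
This explains the special position of the closed-form TV operator.
In two or more dimensions it is the only truncation of standard cold-started FGP that has this guarantee.
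Among splitting schemes that stay conservative near TV, its worst-case error also has the best possible order.

\section{Appendix}

We identify $\C$ with $\R^2$, so that the transpose of multiplication by $t$ is multiplication by $\bar t$.
For $\mu\in\C$, let $\varrho(\mu)$ be the largest modulus of a root of $\zeta^2-2\mu\zeta+\mu=0$.
The function $\varrho$ is continuous.
It equals $\sqrt\mu$ on $[0,1]$, and it exceeds $1$ for real $\mu<-1/3$.

For $\mu\notin[0,1]$, let $\delta(\mu)$ be the square root of $1-1/\mu$ with positive real part.
This is a holomorphic function, and the two roots are $1/(1\mp\delta)$.
Hence
\begin{equation}\label{eq:roots}
\varrho(\mu)=\frac1{|1-\delta(\mu)|}=\big|\mu\,(1+\delta(\mu))\big|,\qquad
\left|\frac{1-\delta(\mu)}{1+\delta(\mu)}\right|<1 .
\end{equation}
We also use two standard facts.
A Lipschitz map is differentiable almost everywhere, and it is conservative if and only if its Jacobian is symmetric almost everywhere.

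\section*{Proof of Proposition~\ref{prop:main}}

Necessity relies on two lemmas, which follow the main argument.
Lemma~\ref{lem:assembly} builds a problem on which APGM projects exactly onto a planar recursion.
Lemma~\ref{lem:planar} shows that this recursion does not converge.

\begin{proof}
\textbf{Proof that (b) implies (a).}
Write $\sbm-\gamma\nabla g(\sbm)=\Cbm^2\sbm+\cbm$, where $\Cbm$ is symmetric and $\Cbm^2=\Ibm-\gamma\Abm^\Tsf\Abm\preceq b\Ibm$ with $b<1$.
Define
\[
f(\ubm)=\tfrac12\|\ubm\|^2-\tfrac12\|\Cbm\ubm+\cbm\|^2+\Phi(\Cbm\ubm+\cbm).
\]
Both $\Phi$ and $\frac23\|\cdot\|^2-\Phi$ are convex.
Hence $f$ is $(1-b)$-strongly convex and has an $L'$-Lipschitz gradient, with $L'=1+b/3<4/3$.

Put $\ubm_k=\Cbm\sbm^k$, $\gbm_k=\nabla f(\ubm_k)$, and $\vbm_k=\Cbm(\xbm^k-\xbm^{k-1})$.
Then $\Cbm\xbm^{k+1}=\ubm_k-\gbm_k$, which gives
\[
\ubm_{k+1}-\ubm_k=\beta_{k+1}\vbm_{k+1}-\gbm_k,\qquad \vbm_{k+2}=\beta_{k+1}\vbm_{k+1}-\gbm_{k+1}.
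\]
The standard inequality for smooth convex functions~\cite[Theorem~2.1.5]{Nes} and $\beta_{k+1}\le1$ yield
\begin{align*}
f(\ubm_{k+1})-f(\ubm_k)&\le\langle\gbm_{k+1},\beta_{k+1}\vbm_{k+1}-\gbm_k\rangle-\tfrac1{2L'}\|\gbm_{k+1}-\gbm_k\|^2,\\
\tfrac12\|\vbm_{k+2}\|^2-\tfrac12\|\vbm_{k+1}\|^2&\le-\langle\gbm_{k+1},\beta_{k+1}\vbm_{k+1}\rangle+\tfrac12\|\gbm_{k+1}\|^2 .
\end{align*}
Set $\mathcal E_k=f(\ubm_k)-\min f+\frac12\|\vbm_{k+1}\|^2-\frac14\|\gbm_k\|^2$.
Adding the two inequalities gives
\[
\mathcal E_{k+1}-\mathcal E_k\le-\tfrac18\|\gbm_{k+1}+\gbm_k\|^2-\big(\tfrac1{2L'}-\tfrac38\big)\|\gbm_{k+1}-\gbm_k\|^2 .
\]
Both coefficients on the right are negative.
Also $\mathcal E_k\ge0$, because $f(\ubm_k)-\min f\ge\|\gbm_k\|^2/(2L')$.
Therefore $\gbm_k\to\bm0$, and $\ubm_k$ tends to the unique minimizer $\ubm^*$ of $f$.
It follows that $\xbm^{k+1}=\Scal(\Cbm\ubm_k+\cbm)\to\Scal(\Cbm\ubm^*+\cbm)$ for every $\xbm^0$.

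\medskip\noindent\textbf{Proof of the final assertion.}
Suppose that $\Scal$ is not conservative on some grid.
Choose a point $\zbm$ at which the Jacobian $\Jbm$ exists and is not symmetric.
Choose orthonormal vectors $\ubm,\ubm'$ with $\langle\ubm',\Jbm\ubm\rangle\ne\langle\ubm,\Jbm\ubm'\rangle$, and put $\Ubm s=(\re s)\ubm+(\im s)\ubm'$.
In the notation of Lemma~\ref{lem:assembly},
\[
\im\nu_0=\tfrac12\big(\langle\ubm',\Jbm\ubm\rangle-\langle\ubm,\Jbm\ubm'\rangle\big)\ne0 .
\]
For $0<a<1/(\Lambda+1)$, let $a'=1-a(\Lambda+1)$.
Then $a+a'<1$, and
\begin{equation}\label{eq:mu0}
\mu_0:=a'+a\nu_0=1-a\kappa,\qquad \kappa:=\Lambda+1-\nu_0\notin\R .
\end{equation}
As $a\to0$ we have $\delta(\mu_0)=\sqrt a\,\sqrt{-\kappa}+O(a^{3/2})$, where $\re\sqrt{-\kappa}>0$.
Thus
\[
|1-\delta(\mu_0)|^2=1-2\sqrt a\,\re\sqrt{-\kappa}+O(a).
\]
By~\eqref{eq:roots} we can fix $a$ so small that $\varrho(\mu_0)>1$.

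Apply Lemma~\ref{lem:assembly} with a small $\epsilon$.
Its part (i) gives $|\mu(s)|\le\Lambda+2$ and $\re\mu(s)\le1-a+\epsilon\le1-a/2$.
Its part (iii) gives $\varrho(\mu(s))\ge1+\theta$ for small $s$, with $\theta>0$ independent of small $\epsilon$.
Its part (ii) gives the remaining hypothesis of Lemma~\ref{lem:planar} once $\epsilon\le\eta$.
By~\eqref{eq:projection}, the numbers $\xi_k=P(\xbm^k-\bar\xbm)$ and $s_k=P(\sbm^k-\bar\xbm)$ satisfy~\eqref{eq:planar}.
Hence $\xbm^k$ does not converge whenever $P(\xbm^0-\bar\xbm)$ is nonzero and sufficiently small.
This is a nonempty open set of initializations.

\medskip\noindent\textbf{Proof that (a) implies (b).}
By the final assertion, $\Ibm-\Scal=\nabla\Phi$ on every grid.

Suppose that $\Ibm-\Scal$ is not monotone.
Then there are $\zbm_1,\zbm_2$ such that $\wbm=\zbm_2-\zbm_1$ and $\vbm=\Scal(\zbm_2)-\Scal(\zbm_1)$ satisfy $\langle\wbm,\vbm\rangle>\|\wbm\|^2$.
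The matrix $\Bbm=\wbm\wbm^\Tsf/\langle\wbm,\vbm\rangle$ satisfies $\bm0\preceq\Bbm\prec\Ibm$ and $\Bbm\vbm=\wbm$.
Choose an admissible problem with $\gamma\Abm^\Tsf\Abm=\Ibm-\Bbm$ and $\gamma\Abm^\Tsf\ybm=\zbm_1-\Bbm\Scal(\zbm_1)$.
Then $\Scal(\zbm_1)$ and $\Scal(\zbm_2)$ are distinct fixed points, contrary to (a).
Thus $\Phi$ is convex.

Finally, suppose that at some point $\zbm$ of differentiability the Jacobian of $\Scal$ has an eigenvalue $\nu<-1/3$ with unit eigenvector $\ubm$.
Take $\Ubm s=\sqrt2(\re s)\ubm$, so that $\nu_0=\nu$ in Lemma~\ref{lem:assembly}.
Take $a'=0$ and $a<1$ with $a\nu<-1/3$, so that $\varrho(a\nu)>1$.
Part (iv) of that lemma gives $\re\mu(s)\le(1+a)/2$ for small $\epsilon$.
Lemma~\ref{lem:planar} then applies as before and contradicts (a).
Hence $\bm0\preceq\nabla^2\Phi\preceq\frac43\Ibm$ almost everywhere, which proves (b).
\end{proof}

\begin{lemma}\label{lem:assembly}
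Let $\Scal$ be a local denoiser that is differentiable at an image $\zbm\in\R^n$.
Let $\Ubm:\C\to\R^n$ be real-linear with $\operatorname{tr}\Ubm^\Tsf\Ubm=2$.
Put $G(s)=\Ubm^\Tsf[\Scal(\zbm+\Ubm s)-\Scal(\zbm)]$, let $\Lambda>0$ be a Lipschitz constant of $G$, and write its derivative at $0$ as $s\mapsto\nu_0s+\nu_1\bar s$.
Let $a>0$ and $a'\ge0$ satisfy $a+a'<1$, and let $0<\epsilon<1$.

Then there are an admissible problem with $\gamma=1/L$ on a larger grid, a fixed point $\bar\xbm$, a real-linear map $P$ onto $\C$ with $PP^\Tsf$ a multiple of the identity, and a map $T:\C\to\C$ with $T(0)=0$, such that
\begin{equation}\label{eq:projection}
P\big[\Scal(\sbm-\gamma\nabla g(\sbm))-\bar\xbm\big]=T\big(P(\sbm-\bar\xbm)\big)\quad\text{for all }\sbm .
\end{equation}
For $s\ne0$, the multiplier $\mu(s)=T(s)/s$ satisfies
\begin{enumerate}[label=(\roman*)]
\item $|\mu(s)-a'|\le a\Lambda+\epsilon$;
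\item $|\mu(s')-\mu(s)|\le\epsilon$ whenever $\epsilon\le|s'/s|\le1/\epsilon$;
\item $|\mu(s)-a'-a\nu_0|\le\epsilon$ for all sufficiently small $s$;
\item $\re\mu(s)\le a+a'+\epsilon$, provided that $\Ibm-\Scal$ is monotone on $\R^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: averaging over rotations and scales.}
The function $\nu(s)=G(s)/s$ satisfies
\begin{equation}\label{eq:nu}
|\nu(s)|\le\Lambda,\qquad |\nu(ts)-\nu(s)|\le2\Lambda|t-1|/|t| .
\end{equation}
For an integer $M\ge3$, define
\[
t_{jl}=(1+1/M)^{j/2}e^{2\pi\mathrm il/M},\qquad
\widetilde\nu(s)=M^{-3}\sum_{j=0}^{M^2-1}\sum_{l=0}^{M-1}\nu(t_{jl}s).
\]
Any $t$ with $\epsilon\le|t|\le1/\epsilon$ is within relative distance $O(1/M)$ of some $t_{jl}$ with $j\in\mathbb Z$ and $|j|=O(M)$.
Multiplying $s$ by this $t_{jl}$ replaces a fraction $O(1/M)$ of the terms in the average.
By~\eqref{eq:nu}, we can therefore fix $M$ so that $|\widetilde\nu(ts)-\widetilde\nu(s)|\le\epsilon/3$ for all such $t$ and all $s\ne0$.

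Clearly $|\widetilde\nu|\le\Lambda$.
Since $\sum_le^{-4\pi\mathrm il/M}=0$, we have $\widetilde\nu(s)\to\nu_0$ as $s\to0$.
For the same reason, the average of $\|\Ubm(e^{2\pi\mathrm il/M}s)\|^2$ over $l$ equals $|s|^2$.
If $\Ibm-\Scal$ is monotone, then $\re\nu(s)\le\|\Ubm s\|^2/|s|^2$, and so $\re\widetilde\nu\le1$.

\medskip\noindent\textbf{Step 2: realizing the average by copies.}
We form a finite list of pairs $(\zbm_b,\Ubm_b)$, $b=1,\dots,B$.
For each $(j,l)$ in the average, include $m_j=M^j(M+1)^{M^2-j}$ copies of the pair $\zbm_b=\zbm$, $\Ubm_bs=\Ubm(c\,t_{jl}s)$.
The product $m_j|t_{jl}|^2$ does not depend on $(j,l)$.
Choose $c>0$ so that $c^2m_j|t_{jl}|^2=a/M^3$.
Also include two pairs with $\zbm_b=\bm0$ and with $\Ubm_bs$ equal to the constant images $\sqrt{a'/n}\,\re s$ and $\sqrt{a'/n}\,\im s$.

We have $c\bar t\,G(cts)=c^2|t|^2\nu(cts)s$, and $\Scal$ preserves constant images.
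Therefore
\begin{equation}\label{eq:batch}
\sum_b\Ubm_b^\Tsf\Ubm_b=(a+a')\Ibm,\qquad
\sum_b\Ubm_b^\Tsf\big[\Scal(\zbm_b+\Ubm_bs)-\Scal(\zbm_b)\big]=\big(a'+a\widetilde\nu(cs)\big)s .
\end{equation}

\medskip\noindent\textbf{Step 3: placing the copies in one image.}
Let $N$ be the side of the original grid, and let $\ell$ be a large integer.
Divide the grid of side $B\ell N$ into $B$ slabs of thickness $\ell N$ along the first axis.
Each slab contains $V=\ell(B\ell)^{d-1}$ periods of the original grid.
Define $\bar\zbm$ and $\Ebm s$ by filling slab $b$ with the periodic extensions of $\zbm_b$ and $\Ubm_bs$, respectively.
Then $\Ebm^\Tsf\Ebm=V(a+a')\Ibm$.
Set
\[
\bar\xbm=\Scal(\bar\zbm),\qquad P=V^{-1}\Ebm^\Tsf,\qquad T(s)=P\big[\Scal(\bar\zbm+\Ebm s)-\Scal(\bar\zbm)\big].
\]

Only pixels within distance $r$ of an interface can make $T(s)$ differ from the second sum in~\eqref{eq:batch}.
There are $O(V/\ell)$ such pixels.
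Since the local rule $F$ is Lipschitz, each contributes $O(|s|/V)$ to the difference, with constants independent of $\ell$ and $s$.
For large $\ell$ we obtain
\[
|\mu(s)-a'-a\widetilde\nu(cs)|\le\epsilon/3\quad\text{for all }s\ne0 .
\]
Together with Step~1, this proves (i)--(iv).

The matrix $\Ebm P$ is $a+a'$ times an orthogonal projection of rank two.
Choose a square matrix $\Abm$ with $\gamma\Abm^\Tsf\Abm=\Ibm-\Ebm P$.
It is invertible and $\gamma\|\Abm\|^2=1$.
Choose $\ybm$ with $\gamma\Abm^\Tsf\ybm=\bar\zbm-\Ebm P\bar\xbm$.
Then $\sbm-\gamma\nabla g(\sbm)=\bar\zbm+\Ebm P(\sbm-\bar\xbm)$.
Thus $\bar\xbm$ is a fixed point and~\eqref{eq:projection} holds.
\end{proof}

\begin{lemma}\label{lem:planar}
For $C>0$, $0<b<1$, and $\theta>0$, there is $\eta\in(0,1)$ with the following property.
Suppose that $\mu:\C\setminus\{0\}\to\C$ satisfies
\begin{enumerate}[label=(\roman*)]
\item $|\mu(s)|\le C$ and $\re\mu(s)\le b$ for all $s$;
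\item $|\mu(s')-\mu(s)|\le\eta$ whenever $\eta\le|s'/s|\le1/\eta$;
\item $\varrho(\mu(s))\ge1+\theta$ for all sufficiently small $s$.
\end{enumerate}
Then, for every sufficiently small $\xi_0=s_0\ne0$, the recursion
\begin{equation}\label{eq:planar}
\xi_{k+1}=\mu(s_k)s_k,\qquad s_{k+1}=\xi_{k+1}+\beta_{k+1}(\xi_{k+1}-\xi_k)
\end{equation}
has $s_k\ne0$ for all $k$, and $\xi_k$ does not converge.
\end{lemma}

\begin{proof}
Decrease $\theta$ so that $1-2\theta>\sqrt b$.
The set
\[
\Mcal=\{\mu:\ |\mu|\le C,\ \re\mu\le b,\ \varrho(\mu)\ge1-2\theta\}
\]
is compact and disjoint from $[0,1]$.
Let $q<1$ be the maximum of $|1-\delta|/|1+\delta|$ on $\Mcal$.
For $\mu\in\Mcal$, put
\[
w_\mu(e)=\frac{e-\delta(\mu)}{e+\delta(\mu)},\qquad
\mathbb H_\mu=\{e:|w_\mu(e)|\le1\}=\{e:\re(e/\delta(\mu))\ge0\}.
\]
The half-plane $\mathbb H_\mu$ is invariant under multiplication by $\beta\in[0,1]$, and it does not contain $-1$.
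The set $\mathcal K=\{(\mu,\chi):\mu\in\Mcal,\ |w_\mu(\chi)|\le q\}$ is compact, and $\re(\chi/\delta(\mu))>0$ on it.
Hence $\chi$ is bounded away from zero on $\mathcal K$, and there is $\Gamma>1$ with
\begin{equation}\label{eq:Gamma}
\Gamma^{-1}\le|\mu(1+\beta\chi)|\le\Gamma\quad\text{for }(\mu,\chi)\in\mathcal K,\ \beta\in[0,1].
\end{equation}
We require $\eta\le1/(2\Gamma)$.

\medskip\noindent\textbf{Step 1: the orbit follows the dominant root.}
Write $\mu_k=\mu(s_k)$, $\delta_k=\delta(\mu_k)$, $e_k=s_k/\xi_k-1$, and $\chi_{k+1}=1-\xi_k/\xi_{k+1}$.
We show by induction that $\xi_k,s_k\ne0$ and $\varepsilon_k:=|w_{\mu_k}(e_k)|\le1$, as long as $\mu_0,\dots,\mu_k\in\Mcal$.
This holds for $k=0$, since $e_0=0$.

If it holds at $k$, then $\xi_{k+1}\ne0$.
Using $1/\mu_k=1-\delta_k^2$, we compute
\[
\chi_{k+1}=\frac{e_k+\delta_k^2}{1+e_k},\qquad
w_{\mu_k}(\chi_{k+1})=\frac{1-\delta_k}{1+\delta_k}\,w_{\mu_k}(e_k).
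\]
Thus $(\mu_k,\chi_{k+1})\in\mathcal K$.
Moreover,
\[
e_{k+1}=\beta_{k+1}\chi_{k+1},\qquad s_{k+1}/s_k=\mu_k(1+\beta_{k+1}\chi_{k+1}).
\]
By~\eqref{eq:Gamma}, $\Gamma^{-1}\le|s_{k+1}/s_k|\le\Gamma$, and so $|\mu_{k+1}-\mu_k|\le\eta$ by (ii).

Suppose that $\mu_{k+1}\in\Mcal$.
The function $\delta$ is Lipschitz on $\Mcal$, and $\re(\chi/\delta)$ has a positive lower bound on $\mathcal K$.
For small $\eta$ it follows that $\chi_{k+1}\in\mathbb H_{\mu_{k+1}}$, and hence $e_{k+1}\in\mathbb H_{\mu_{k+1}}$.
This completes the induction.
Since $|e+\delta(\mu)|\ge|\delta(\mu)|$ on $\mathbb H_\mu$, we also obtain
\[
\varepsilon_{k+1}\le q\,\varepsilon_k+C_1(\eta+1-\beta_{k+1}),
\]
where $C_1$ depends only on $\Mcal$.

Now $q<1$ and $\beta_k\to1$.
By taking $\eta$ small, we can therefore make $\beta_{k+1}\chi_{k+1}$ as close to $\delta_k$ as we wish for all $k\ge k_0$, where $k_0$ does not depend on the orbit.
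By~\eqref{eq:roots}, we may arrange that
\begin{equation}\label{eq:growth}
\big|\,|s_{k+1}/s_k|-\varrho(\mu_k)\big|\le\theta/2\quad\text{for }k\ge k_0,
\end{equation}
as long as $\mu_0,\dots,\mu_k\in\Mcal$.

\medskip\noindent\textbf{Step 2: the multipliers remain in $\Mcal$.}
Decrease $\eta$ so that $\varrho$ changes by at most $\theta$ between points of $\{|\mu|\le C\}$ at distance at most $\eta$.
Let
\[
r_*=\inf\{|s|:\varrho(\mu(s))\le1-2\theta\}\in(0,\infty],
\]
which is positive by (iii).
Then $\mu(s)\in\Mcal$ for $0<|s|<r_*$.
If $r_*=\infty$, there is nothing more to show.

Otherwise, choose $s_*$ with $r_*\le|s_*|<2r_*$ and $\varrho(\mu(s_*))\le1-2\theta$.
By (ii), $\varrho(\mu(s))\le1-\theta$ for $r_*/\Gamma\le|s|<r_*$.
Take $0<|s_0|<r_*\Gamma^{-k_0}$.
Then $|s_k|<r_*$ for $k\le k_0$.
For $k\ge k_0$, either $|s_k|<r_*/\Gamma$, which gives $|s_{k+1}|<r_*$, or~\eqref{eq:growth} gives $|s_{k+1}|<|s_k|$.
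Thus $|s_k|<r_*$ for all $k$.

\medskip\noindent\textbf{Step 3: there is no limit.}
If $\xi_k$ had a nonzero limit, then $\chi_k\to0$, which is impossible on $\mathcal K$.
If $\xi_k\to0$, then $s_k\to0$.
In that case (iii) and~\eqref{eq:growth} give $|s_{k+1}|\ge(1+\theta/2)|s_k|>0$ for all large $k$, a contradiction.
\end{proof}

\section*{Proof of Proposition~\ref{prop:rules}}

\begin{proof}
When the rule~\eqref{eq:rule} is applied to $\xi_k=\mu s_{k-1}$, it gives $\xi_k=R_k(\mu)\xi_0$.
Here $R_k$ is a polynomial of degree at most $k$ with $R_k(1)=1$.
Applying the rate assumption to $g(x)=(1-\mu)x^2/(2\gamma)$ gives
\begin{equation}\label{eq:rate}
(1-\mu)R_k(\mu)^2\le2C/k^2\quad\text{for }0\le\mu<1 .
\end{equation}

Suppose that the conclusion fails for some $K$.
Use Lemma~\ref{lem:assembly} with the choices leading to~\eqref{eq:mu0}, and take $\xbm^0-\bar\xbm$ in the range of $P^\Tsf$.
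Since $PP^\Tsf$ is a multiple of the identity, the numbers $\xi_k=P(\xbm^k-\bar\xbm)$ satisfy $|\xi_k|\le K|\xi_0|$.
Fix $k$, let $\xi_0\to0$, and then let $\epsilon\to0$.
Part (iii) of the lemma gives
\begin{equation}\label{eq:ray}
|R_k(1-a\kappa)|\le K\quad\text{for all }k\text{ and }0<a<1/(\Lambda+1).
\end{equation}

For $k\ge2$, put $Q_k(\omega)=R_k(1-\omega/k^2)$.
By~\eqref{eq:rate}, $|Q_k(\omega)|\le\sqrt{2C/\omega}$ on $[1,k^2]$.
Bernstein's inequality states that a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded at $y\in\C$ by $\max_\pm|y\pm\sqrt{y^2-1}|^k$.
This quantity is at most $\exp(2k\sqrt{|y-1|})$.
With $y=1+2(1-\omega)/(k^2-1)$, we obtain
\[
|Q_k(\omega)|\le\sqrt{2C}\exp\big(4\sqrt{1+|\omega|}\big)\quad\text{for all }\omega\in\C .
\]
By Montel's theorem, a subsequence converges locally uniformly to an entire function $Q$ of order at most $1/2$.
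We have $Q(0)=1$, and $Q(\omega)\to0$ along the positive real axis.
By~\eqref{eq:ray}, $Q$ is also bounded on the ray through $\kappa$.

Since $\kappa\notin\R$, these two rays divide the plane into two sectors of opening less than $2\pi$.
The Phragm\'en--Lindel\"of principle states that a function of order less than $\pi/\alpha$ that is bounded on the sides of a sector of opening $\alpha$ is bounded inside it.
Thus $Q$ is bounded on $\C$, and hence constant.
This contradicts its values at $0$ and at $+\infty$.
\end{proof}

\section*{Proof of Proposition~\ref{prop:fgp}}

\begin{proof}
Each $\Fcal_m$ is a local denoiser.

\medskip\noindent\textbf{Proof of Part (a).}
The map $\vbm\mapsto\Pi(\sigma\vbm)$ is the gradient of a convex function.
It is $\sigma$-Lipschitz and equals $\sigma\vbm$ near the origin.
Hence $\Ibm-\Fcal_1$ is the gradient of a convex function, and its best Lipschitz constant is $\sigma\|\Dbm\|^2$.
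We have $\|\Dbm\|^2\le4d$, with equality for even $N$.
Proposition~\ref{prop:main} gives the condition $4d\sigma\le4/3$.

\medskip\noindent\textbf{Proof of Part (b).}
By scaling, take $\tau=1$.
Let $N=6m$, and consider images that depend only on the first coordinate.
Only the first components of the dual fields are then nonzero, and for both kinds of TV the projection clips them to $[-1,1]$.
Let $w(i)$ be the forward differences of the image along the first axis.
Equation~\eqref{eq:fgp} becomes $p_j(i)=\operatorname{clip}v_j(i)$, where
\begin{equation}\label{eq:oned}
v_j(i)=\sigma w(i)+(1-2\sigma)q_j(i)+\sigma\big(q_j(i-1)+q_j(i+1)\big).
\end{equation}
In particular, $p_j(i)$ depends only on the values of $w$ within distance $j-1$ of $i$.

Take a linear family of images $\zbm(a,b)$ with
\[
\sigma w(0)=a,\qquad \sigma w(m-1)=b,\qquad \sigma w(3m)=-a-b,
\]
and with all other differences equal to zero.
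If $\Fcal_m$ were conservative, then the one-form
\[
\langle\Dbm^\Tsf\pbm_m,\mathrm d\zbm\rangle
=\frac{N^{d-1}}\sigma\Big(p_m(0)\,\mathrm da+p_m(m-1)\,\mathrm db-p_m(3m)\,\mathrm d(a+b)\Big)
\]
would be exact.
The last term is exact, because $p_m(3m)$ depends only on $a+b$.
It therefore suffices to show that $p_m(0)\,\mathrm da+p_m(m-1)\,\mathrm db$ is not closed.

Let $\theta=\max_{j<m}\theta_j<1$, so that $|q_j(i)|\le1+2\theta$ for $j\le m$.
Take $a<1$ so close to $1$ that $7a-(1+2\theta)>4$.
We have $p_1(0)=a$ and $q_2(0)\ge a$.
Whenever $q_j(0)\ge a$, equation~\eqref{eq:oned} and $\sigma\le1/8$ give
\[
v_j(0)\ge\tfrac74a-\tfrac14(1+2\theta)>1 .
\]
Then $p_j(0)=1$ and $q_{j+1}(0)\ge1$.
By induction, $p_m(0)=1$ for all such $a$ and all $b$.

Next, for $1\le j<m$, the finite range of dependence gives
\[
v_{j+1}(j)=\sigma(1+\theta_j)\,p_j(j-1)+\psi_j(b),
\]
where $\psi_j$ is continuous, independent of $a$, and zero at $b=0$.
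Since $p_1(0)=a$ and $\sigma(1+\theta_j)\le1/4$, none of these values is clipped when $b$ is small.
Therefore, on an open set of pairs $(a,b)$,
\[
\frac{\partial p_m(m-1)}{\partial a}=\prod_{j=1}^{m-1}\sigma(1+\theta_j)>0=\frac{\partial p_m(0)}{\partial b}.
\]
The form is not closed, so $\Fcal_m$ is not conservative.
The last statement follows from Proposition~\ref{prop:main}.
\end{proof}

\section*{Proof of Proposition~\ref{prop:barrier}}

\begin{proof}
\textbf{Step 1: removing repeated evaluations.}
Put $\ubm_a=(\vbm_a-\pbm_a)/\sigma_a$.
The equation $\pbm_a=\prox_{\sigma_a\phi^*}(\vbm_a)$ is equivalent to $\pbm_a\in\partial\phi(\ubm_a)$.
Choose $\zbm$ and $\phi\in\Pcal_\epsilon$ so that the number of distinct points among the $\ubm_a$ is as large as possible.
Call $a$ \emph{primary} if $\ubm_a\ne\ubm_b$ for all $b<a$.

Around the primary points, fix smooth cutoff functions with disjoint compact supports, each equal to $1$ near its point.
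Perturb $\phi$ by these cutoffs multiplied by polynomials of degree at most two with small coefficients, and perturb $\zbm$ slightly.
The penalty stays in $\Pcal_\epsilon$, and the points $\ubm_a$ vary continuously.
Distinct points remain distinct, so by maximality equal points remain equal.
Thus each nonprimary index $a$ has a primary index $a'<a$ such that, for all these perturbations,
\begin{equation}\label{eq:repeat}
\pbm_a=\pbm_{a'},\qquad \vbm_a=\pbm_{a'}+\frac{\sigma_a}{\sigma_{a'}}(\vbm_{a'}-\pbm_{a'}).
\end{equation}

Form the \emph{reduced scheme} by deleting each nonprimary index $a$ and substituting $\pbm_{a'}$ for $\pbm_a$.
After this substitution, the second equation in~\eqref{eq:repeat} is a linear relation between $\zbm$ and the primary vectors $\pbm_b$.
These variables range over an open set.
Indeed, given nearby values of them, compute $\vbm_b$ from the reduced linear formulas and set $\ubm_b=(\vbm_b-\pbm_b)/\sigma_b$.
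Small affine polynomials then make the perturbed penalty have gradient $\pbm_b$ at $\ubm_b$, so the scheme produces the prescribed values.

The linear relation therefore holds identically.
For any convex penalty, it gives $\vbm_a=\pbm_{a'}+\sigma_a\ubm_{a'}$ with $\pbm_{a'}\in\partial\phi(\ubm_{a'})$, and hence $\pbm_a=\pbm_{a'}$.
By induction on $a$, the original and reduced schemes agree for every input and every convex penalty, including $\phi_0$.
We may thus assume that all the points $\ubm_a$ are distinct at the chosen $(\zbm,\phi)$.

\medskip\noindent\textbf{Step 2: consequences of symmetry.}
For a tuple $\Hbm=(\Hbm_a)$ of symmetric $d\times d$ matrices, define
\[
\Xbm_a=\Lbm_a+\sum_{b<a}\Cbm_{ab}\Hbm_b\Xbm_b,\qquad
\Ybm_a=\Bbm_a+\sum_{b>a}\Ybm_b\Hbm_b\Cbm_{ba},\qquad
\Jbm=\Qbm+\sum_a\Bbm_a\Hbm_a\Xbm_a .
\]
The Jacobian of $\Scal^\phi$ at $\zbm$ is $\Jbm(\Hbm)$ with $\Hbm_a=\Ibm-\sigma_a(\sigma_a\Ibm+\nabla^2\phi(\ubm_a))^{-1}$.
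Quadratic perturbations that vanish to first order at the distinct points $\ubm_a$ leave these points fixed, and they move $\Hbm$ over an open set of symmetric tuples.
Since $\Jbm$ is a polynomial in $\Hbm$, it is symmetric for every symmetric tuple.

Differentiating with respect to $\Hbm_a$ in the direction $\ebm\ebm^\Tsf$ shows that $\Ybm_a\ebm\ebm^\Tsf\Xbm_a$ is symmetric.
Hence
\begin{equation}\label{eq:parallel}
\Xbm_a^\Tsf\ebm\in\R\,\Ybm_a\ebm\quad\text{whenever }\Ybm_a\ebm\ne\bm0 .
\end{equation}
Consider an index with $\Bbm_a\ne\bm0$.
The matrix $\Xbm_a$ depends only on the $\Hbm_b$ with $b<a$, while $\Ybm_a=\Bbm_a$ when $\Hbm_b=\bm0$ for all $b>a$.
Thus~\eqref{eq:parallel} holds for every $\Hbm$ with $\Ybm_a$ replaced by $\Bbm_a$.
There are two cases.

If $\Bbm_a$ has rank one, with range spanned by $\bm\ell_a$, then every row of $\Xbm_a(\Hbm)$ is a multiple of $\bm\ell_a^\Tsf$.

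If $\Bbm_a$ has rank at least two, write $\Xbm_a^\Tsf\ebm=c(\ebm)\Bbm_a\ebm$ for $\ebm\notin\ker\Bbm_a$.
When $\Bbm_a\ebm$ and $\Bbm_a\ebm'$ are independent, linearity gives $c(\ebm)=c(\ebm+\ebm')=c(\ebm')$.
Any two vectors outside the kernel can be compared in this way, directly or through a third one.
Hence $\Xbm_a(\Hbm)$ is a scalar multiple of $\Bbm_a^\Tsf$ for every $\Hbm$.
A rank-one change of a single $\Hbm_b$ changes $\Xbm_a$ by a matrix of rank at most one.
That change is also a multiple of $\Bbm_a^\Tsf$, so it is zero.
Every symmetric tuple is reached from $\bm0$ by such changes, and therefore $\Xbm_a(\Hbm)=\Lbm_a$ for all $\Hbm$.

\medskip\noindent\textbf{Step 3: the scheme for TV.}
Now use the penalty $\phi_0$.
Given two inputs $\zbm$ and $\zbm'$, choose symmetric matrices $\Hbm_a$ with $\Pi(\vbm_a)-\Pi(\vbm_a')=\Hbm_a(\vbm_a-\vbm_a')$.
By induction, $\vbm_a-\vbm_a'=\Xbm_a(\Hbm)(\zbm-\zbm')$.
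All intermediate vectors vanish for the input $\bm0$.
By Step~2, each nonzero term $\Bbm_a\pbm_a$ is therefore either $\Bbm_a\Pi(\Lbm_a\zbm)$ or a function of the single number $\bm\ell_a^\Tsf\zbm$.

A term of the second kind is bounded and semialgebraic, so it has limits as $\bm\ell_a^\Tsf\zbm\to\pm\infty$.
For anisotropic TV, a term of the first kind is a sum of terms of the second kind.
For isotropic TV and $\Lbm_a\bm\xi\ne\bm0$, the vector $\Pi(\Lbm_a(t\bm\xi+\wbm))$ tends to $\pm\tau\Lbm_a\bm\xi/\|\Lbm_a\bm\xi\|$ as $t\to\pm\infty$, for every $\wbm$.

Fix images $\bm\xi$ and $\wbm$.
For each of these terms, the difference between its values at $t\bm\xi+\wbm$ and at $t\bm\xi$ is either independent of $t$ or tends to zero as $|t|\to\infty$.
For an operator $\mathcal O$, define
\[
\Delta_t[\mathcal O]=\mathcal O(t\bm\xi+\wbm)-\mathcal O(t\bm\xi)-\mathcal O(-t\bm\xi+\wbm)+\mathcal O(-t\bm\xi).
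\]
We have shown that
\begin{equation}\label{eq:limit}
\Delta_t[\Scal^{\phi_0}]\to\bm0\quad\text{as }t\to+\infty .
\end{equation}

\medskip\noindent\textbf{Step 4: the exact proximal operator.}
Let $\bm\xi$ and $\wbm$ depend only on the first coordinate, with period four and values $(0,1,1,2)$ and $(0,0,4\tau,0)$, respectively.
Recall that $\prox_{\tau h}(\zbm)=\zbm-\Dbm^\Tsf\pbm$ whenever $\pbm_i\in\tau\,\partial\|\cdot\|_p\big([\Dbm(\zbm-\Dbm^\Tsf\pbm)]_i\big)$ at every pixel.
For large $t$ and both kinds of TV, this condition is satisfied by periodic fields whose only nonzero component is the first, with the following values:
\[
\begin{array}{c|cccc}
\zbm & t\bm\xi & t\bm\xi+\wbm & -t\bm\xi & -t\bm\xi+\wbm\\ \hline
\pbm/\tau & (1,1,1,-1) & (1,1,1,-1) & (-1,-1,-1,1) & (-1,1,-1,1)
\end{array}
\]
On the first, third, and fourth edges, the sign of the difference is determined by $\pm t\bm\xi$.
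On the second edge, the difference of $\zbm-\Dbm^\Tsf\pbm$ equals $0$, $4\tau$, $0$, and $0$ in the four cases, which verifies the condition.

It follows that $\Delta_t[\prox_{\tau h}]$ is $\Dbm^\Tsf$ applied to the periodic field $(0,2\tau,0,0)$.
This image equals $\pm2\tau$ on half of the pixels and vanishes on the others, so its norm is $\tau\sqrt{2n}$.
By~\eqref{eq:limit} and the triangle inequality, four times the supremum in~\eqref{eq:barrier} is at least $\tau\sqrt{2n}$.
This proves~\eqref{eq:barrier}.
\end{proof}

\end{document}
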